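\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Th}{\widehat{\mathcal{T}}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\phih}{\widehat{\phi}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sd}{sd}

\title{The Price of Distributional Robustness\\ in Reinforcement Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

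\begin{document}
\maketitle

\begin{abstract}
Shi, Li, Wei, Chen, Geist and Chi determined, up to logarithmic factors, how many samples from a generative model are needed to solve a robust Markov decision process with total variation (TV) uncertainty. They nearly did the same for $\chi^2$ uncertainty. We give a short, self-contained proof of their sample complexity theorems. The upper bounds follow from a single estimate, on the Bellman error at the empirical optimal value function. In the TV case this estimate needs no duality and no covering argument: it comes from Bernstein's inequality for three explicit functions and a monotonicity idea of Zurek and Chen. The proof also gives stronger statements. The TV bound holds at every accuracy level with the logarithmic factor $\log(SA/\delta)$, and the $\chi^2$ bound matches the lower bound, up to a logarithm, at every uncertainty level.
\end{abstract}

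\noindent\textbf{Keywords:} robust Markov decision processes, generative model, sample complexity, plug-in method

\section{Introduction}

A policy trained in a simulator is usually deployed in a slightly different environment. Robust Markov decision processes (RMDPs) account for this by scoring a policy against the worst transition kernel within distance $\sigma$ of a nominal one \citep{iyengar,nilim}. When the nominal kernel is known only through samples, the natural method is to estimate it by empirical frequencies and solve the resulting RMDP. This paper is about the number of samples that method needs, and about how briefly the answer can be proved.

\subsection{Prior art and open questions}

Let $S$ and $A$ be the numbers of states and actions, $\gamma$ the discount factor and $\varepsilon$ the target accuracy. Early guarantees were quadratic in $S$ \citep{yang22,panaganti}. The main theorem of \citet{shi} gives the optimal rate under the TV distance, and a companion theorem treats the $\chi^2$ divergence; see Table~\ref{tab:rates}. Two issues motivate our work.

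\begin{itemize}
\item \emph{The length of the analysis.} For each divergence, \citet{shi} bound four resolvent expressions, which are split into fourteen variance terms. They use one net over a dual variable and another over leave-one-out MDPs. Two recent papers come close to our subject. \citet{yang26} develop a span-based analysis of TV uncertainty for the average-reward criterion, which involves comparison with a nominal reference solution. \citet{zurek} remove the leave-one-out net for standard MDPs, and reduce the analysis there to two Bernstein-type inequalities. In the robust problem one must also handle a backup that is nonlinear in the data, and worst-case kernels that vary with the value function.

\item \emph{A gap under the $\chi^2$ divergence.} For $(1-\gamma)^2\ll\sigma\ll1$, the upper and lower bounds of \citet{shi} differ by a factor as large as $(1-\gamma)^{-1/2}$.
\end{itemize}

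\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llcc}
\toprule
Divergence & Reference & Total samples & Range of $\varepsilon$\\
\midrule
TV & \citet{shi} & $\frac{SA}{(1-\gamma)^2\max\{1-\gamma,\sigma\}\varepsilon^2}\log\frac{SAN}{(1-\gamma)\delta}$ & $\varepsilon^2\le\frac{1}{\max\{1-\gamma,\sigma\}}$\\
 & Theorem~\ref{thm:tv} & $\frac{SA}{(1-\gamma)^2\max\{1-\gamma,\sigma\}\varepsilon^2}\log\frac{SA}{\delta}$ & all\\
\midrule
$\chi^2$ & \citet{shi} & $\frac{SA}{(1-\gamma)^3\varepsilon^2}\big(1+\frac{\max\{\sqrt\sigma,\sigma\}}{1-\gamma}\big)\log\frac{SAN}{\delta}$ & all\\
 & Theorem~\ref{thm:chi} & $\frac{SA}{(1-\gamma)^3\varepsilon^2}\big(1+\frac{\sigma}{1-\gamma}\big)\log\frac{SAN}{\delta}$ & all\\
\bottomrule
\end{tabular}
\caption{Upper bounds, with constants omitted. Here $N$ is the sample size per state-action pair and $\delta$ is the failure probability.}
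\label{tab:rates}
\end{table}

\subsection{Main contributions}

We prove both upper bounds in Table~\ref{tab:rates} by one argument, for the same algorithm as \citet{shi}. To our knowledge, the $\chi^2$ gap had not been closed before. We also give one short proof of both lower bounds. Our Theorems~1--4 imply their Theorems~1--4, after a necessary correction to the iteration count printed there (Remark~\ref{rem:T}).

\paragraph{Technical novelty.} Three observations shorten the proof.
\begin{itemize}
\item \emph{One vector suffices.} The empirical optimal value function is both an approximate subsolution and an approximate supersolution of the true Bellman equation. We use concentration and a span bound for this vector only. No empirical worst-case kernel enters the error analysis.
\item \emph{Perturb the radius.} The rule for removing probability mass that is optimal at the nominal distribution stays exactly optimal at the empirical distribution, for a slightly different TV radius. The error of the nonlinear backup is therefore bounded by three linear statistics.
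\item \emph{Compare standard deviations.} Over either uncertainty set, the nominal standard deviation of a vector exceeds the perturbed one by at most $\sqrt\sigma$ times its span. Using this in place of a comparison of variances unifies the two cases and closes the $\chi^2$ gap.
\end{itemize}

\paragraph{Ideas taken from earlier work.} Lemma~\ref{lem:loo} is the Bellman residual bracketing idea of \citet{zurek}, which refines the absorbing MDPs of \citet{agarwal}. We state and prove it for nonlinear backups and arbitrary deviation bounds. Lemma~\ref{lem:prop} is a form of the total variance argument of \citet{azar}, with the telescoping of squares used by \citet{li} and \citet[Lemma~7]{shi}. The span bound in Lemma~\ref{lem:span} and the shape of the hard instances are due to \citet{shi}. The expression $H+\sigma H^2$ that organizes our bounds appears, for TV uncertainty and average rewards, in \citet{yang26}. None of these results is used without proof.

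\paragraph{Notation and paper organization.} Distributions are row vectors, so $pv$ is the mean of $v\in\R^{\cS}$ under $p$. We write $\sd_p(v)$ for its standard deviation and $\spn(v)=\max v-\min v$ for its span. For a stochastic matrix $M$, the vector $\sd_M(v)$ is computed row by row. Inequalities, squares, square roots and products of functions are entrywise, and scalars are identified with constant vectors.

Sections~\ref{sec:form} and~\ref{sec:alg} describe the model and the algorithm, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:analysis} gives the analysis, with supporting proofs in the appendices. Sections~\ref{sec:related} and~\ref{sec:disc} contain further credits and open questions.

\section{Problem formulation}\label{sec:form}

\paragraph{Robust MDPs.} Fix finite state and action spaces $\cS$ and $\cA$, a discount factor $\gamma\in(0,1)$, a known reward $r:\cS\times\cA\to[0,1]$ and a nominal kernel $P^0=(P^0_{s,a})$. A stationary, possibly randomized policy $\pi$ and a kernel $P$ induce a reward vector $r_\pi$, a stochastic matrix $P_\pi$ and a value function $V^{\pi,P}=(I-\gamma P_\pi)^{-1}r_\pi$.

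For a distribution $p$ on $\cS$, let $\cU(p)$ be the set of distributions $\mu$ such that
\[
\tfrac12\|\mu-p\|_1\le\sigma\quad(\text{TV case},\ 0<\sigma<1),
\qquad\text{or}\qquad
\sum_s\frac{(\mu(s)-p(s))^2}{p(s)}\le\sigma\quad(\chi^2\text{ case},\ \sigma>0).
\]
In the second case $\mu$ must vanish wherever $p$ does. Put $\cU(P^0)=\prod_{s,a}\cU(P^0_{s,a})$. The robust value functions are
\[
V^\pi=\inf_{P\in\cU(P^0)}V^{\pi,P},\qquad V^\star=\sup_\pi V^\pi .
\]

\paragraph{Sampling mechanism and goal.} For each pair $(s,a)$ we observe $N$ draws from $P^0_{s,a}$, all independent. We seek a policy that is \emph{$\varepsilon$-optimal}, meaning that $V^\star-V^\pi\le\varepsilon$ at every state.

\paragraph{Parameters.} To treat both divergences together, set
\begin{equation}\label{eq:params}
\kappa=\begin{cases}1-\sigma&\text{(TV)},\\ 1&(\chi^2),\end{cases}
\qquad H=\frac1{1-\gamma\kappa},\qquad D=H+\sigma H^2 .
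\end{equation}
In the TV case $1/H=1-\gamma+\gamma\sigma$ lies between $\max\{1-\gamma,\sigma\}$ and twice that number. Hence
\begin{equation}\label{eq:D}
\frac{1}{2\max\{1-\gamma,\sigma\}}\le D\le\frac{2}{\max\{1-\gamma,\sigma\}}\quad\text{(TV)},
\qquad
D=\frac1{1-\gamma}\Big(1+\frac{\sigma}{1-\gamma}\Big)\quad(\chi^2).
\end{equation}

\section{Model-based algorithm: robust value iteration}\label{sec:alg}

Define the robust backup
\[
\phi_p(v)=\min_{\mu\in\cU(p)}\mu v .
\]
It is monotone in $v$ and $1$-Lipschitz for $\|\cdot\|_\infty$. We write $\phi_{s,a}$ when $p=P^0_{s,a}$, and $\phih_{s,a}$ when $p$ is the empirical distribution of the samples at $(s,a)$. The empirical Bellman operator
\[
(\Th Q)(s,a)=r(s,a)+\gamma\,\phih_{s,a}\Big(\max_{a'}Q(\cdot,a')\Big)
\]
is a $\gamma$-contraction. Let $\Qh$ be its fixed point and $\Vh=\max_a\Qh(\cdot,a)$. Both take values in $[0,\frac1{1-\gamma}]$.

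Distributionally robust value iteration (DRVI) starts from $Q_0=0$, computes $Q_t=\Th Q_{t-1}$ for $t\le T$, and returns a policy $\pih$ that is greedy for $Q_T$. We measure the planning error of a policy by
\[
\xi(\pi)=\max_s\Big\{\Vh(s)-\sum_a\pi(a\mid s)\Qh(s,a)\Big\}\ge0 .
\]

\section{Theoretical guarantees}\label{sec:results}

\subsection{The case of TV distance}

\begin{theorem}[TV upper bound]\label{thm:tv}
Let $\gamma,\sigma,\delta\in(0,1)$ and $\varepsilon>0$. Suppose that $T\ge H\log N$ and
\[
N\ge\frac{1200}{(1-\gamma)^2\max\{1-\gamma,\sigma\}\,\varepsilon^2}\log\frac{12SA}{\delta}.
\]
Then, under TV uncertainty, the output of DRVI is $\varepsilon$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[The iteration count]\label{rem:T}
Theorems~1 and~3 of \citet{shi} are printed with $T=C\log\frac N{1-\gamma}$. Their proof needs $\gamma^T$ to be small, so a factor $\frac1{1-\gamma}$ is missing. Since $H\le\frac1{1-\gamma}$, our theorems cover the corrected count.

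Some correction is unavoidable. Take $1-\gamma=\sigma=1/n$ and a deterministic nominal kernel. At the initial state, let one action pay $1$ and then nothing, and let the other pay nothing for $n$ steps and then $1$ forever. The second has robust value at least $\sum_{t\ge n}(\gamma\kappa)^t$, which is of order $n$. Yet DRVI picks the first whenever $1\le T\le n$. For $\varepsilon=1$ the required $N$ is polynomial in $n$, so the printed count is only $O(\log n)$.
\end{remark}

\begin{theorem}[TV lower bound]\label{thm:tvlow}
Let $S,A\ge2$, $\gamma\in[\frac12,1)$, $\sigma\in(0,1)$ and $0<\varepsilon\le\frac{1-\sigma}{32(1-\gamma)}$. Suppose that
\[
N\le\frac{1-\sigma}{2048(1-\gamma)^2\max\{1-\gamma,\sigma\}\,\varepsilon^2}.
\]
There are two RMDPs with TV uncertainty, differing only in their nominal kernels, and a state $0$, such that every estimator $\pih$ has $\Prob\big(V^\star(0)-V^{\pih}(0)>\varepsilon\big)\ge\frac14$ in at least one of them.
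\end{theorem}

\subsection{The case of $\chi^2$ divergence}

\begin{theorem}[$\chi^2$ upper bound]\label{thm:chi}
Let $\gamma,\delta\in(0,1)$ and $\sigma,\varepsilon>0$. Suppose that $T\ge H\log N$ and
\[
N\ge\frac{600}{(1-\gamma)^3\varepsilon^2}\Big(1+\frac\sigma{1-\gamma}\Big)\log\frac{8SAN}{\delta}.
\]
Then, under $\chi^2$ uncertainty, the output of DRVI is $\varepsilon$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Other planners]\label{rem:planner}
The conclusions of Theorems~\ref{thm:tv} and~\ref{thm:chi} hold simultaneously for all policies with $\xi(\pi)\le(1-\gamma)\varepsilon/40$. This includes every policy whose empirical robust value $\Vh^\pi$ is within $(1-\gamma)\varepsilon/40$ of $\Vh$, because $\Vh^\pi(s)\le\sum_a\pi(a\mid s)\Qh(s,a)$.
\end{remark}

\begin{theorem}[$\chi^2$ lower bound]\label{thm:chilow}
Let $S,A\ge2$, $\gamma\in[\frac12,1)$, $\sigma>0$ and $0<\varepsilon\le\frac1{32(1-\gamma)}$. The conclusion of Theorem~\ref{thm:tvlow} holds under $\chi^2$ uncertainty whenever
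\[
N\le\frac1{1024(1-\gamma)^3\varepsilon^2}\Big(1+\frac\sigma{1-\gamma}\Big).
\]
\end{theorem}

\subsection{Why the two cases differ}

By \eqref{eq:D}, both rates have the form $(H+\sigma H^2)/((1-\gamma)\varepsilon)^2$ per state-action pair. Only the span bound $H$ differs. A TV adversary can move mass $\sigma$ from every row to the same worst state. This forces $H\le1/\sigma$, so the term $\sigma H^2$ is harmless. A $\chi^2$ adversary cannot leave the support of a row, so $H$ stays at $\frac1{1-\gamma}$ and $\sigma H^2$ dominates once $\sigma>1-\gamma$.

\section{Analysis}\label{sec:analysis}

Lemmas~\ref{lem:span}--\ref{lem:prop} are proved in Appendix~\ref{app:lemmas}, except for the $\chi^2$ case of Lemma~\ref{lem:fixed}, which is in Appendix~\ref{app:chi}.

\subsection{Preliminaries of the analysis}

The first two lemmas record the geometry of the uncertainty sets.

\begin{lemma}[Span]\label{lem:span}
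For every sample, $\spn(\Vh)\le H$, and the output of DRVI satisfies $\xi(\pih)\le He^{-T/H}$.
\end{lemma}

\begin{lemma}[Change of measure]\label{lem:sd}
If $\mu\in\cU(p)$, then $\sd_p(v)\le\sd_\mu(v)+\sqrt\sigma\,\spn(v)$ for every $v$.
\end{lemma}

The next two contain all the probability in the upper bounds. Let $K=6$ in the TV case and $K=4N$ in the $\chi^2$ case.

\begin{lemma}[Concentration at a fixed vector]\label{lem:fixed}
Let $\ph$ be the empirical distribution of $N$ independent draws from $p$. Let $\iota\ge1$ and suppose that $\theta=\sqrt{2\iota/N}\le1$. For each fixed $v\in\R^\cS$, with probability at least $1-Ke^{-\iota}$,
\[
|\phi_{\ph}(v)-\phi_p(v)|\le\theta\sd_p(v)+(2\theta\sqrt\sigma+\theta^2)\spn(v).
\]
\end{lemma}

\begin{lemma}[From fixed vectors to $\Vh$]\label{lem:loo}
Fix $(s,a)$ and a continuous function $b:\R^\cS\to[0,\infty)$. If
$\Prob\big(|\phih_{s,a}(v)-\phi_{s,a}(v)|>b(v)\big)\le\delta'$ for every fixed $v$, then
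\[
\Prob\big(|\phih_{s,a}(\Vh)-\phi_{s,a}(\Vh)|>b(\Vh)\big)\le2\delta' .
\]
\end{lemma}

The last lemma is a deterministic statement about a Markov chain.

\begin{lemma}[Error propagation]\label{lem:prop}
Let $M$ be a stochastic matrix, and let $g\le1$ and $v\ge0$ be vectors with $\spn(v)\le H$. Let $\theta,\eta\ge0$ be scalars with $\theta^2H\le1$. Then
\[
v\le g+\gamma Mv+\gamma\theta\sd_M(v)+\eta
\quad\Longrightarrow\quad
v\le(I-\gamma M)^{-1}g+\frac{3\theta\sqrt H+2\eta}{1-\gamma}.
\]
\end{lemma}

\subsection{Proof of the upper bounds: Theorems~\ref{thm:tv} and~\ref{thm:chi}}

Put $\iota=\log(2KSA/\delta)\ge1$ and $\theta=\sqrt{2\iota/N}$. By \eqref{eq:D}, the sample size condition of either theorem gives
\begin{equation}\label{eq:size}
\theta\sqrt D\le(1-\gamma)\varepsilon/17 .
\end{equation}
We may assume that $\varepsilon\le\frac1{1-\gamma}$, since otherwise every policy is $\varepsilon$-optimal. Then $\theta^2\le\theta^2H\le1$. Set
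\[
\eta=(3\theta\sqrt\sigma+\theta^2)H,
\qquad
E=\frac{3\theta\sqrt H+2\eta}{1-\gamma}\le\frac{\theta\,(5\sqrt H+6\sqrt\sigma H)}{1-\gamma}\le\frac{8\theta\sqrt D}{1-\gamma},
\]
where the last step is Cauchy--Schwarz.

\paragraph{Step 1: the Bellman error at $\Vh$.} By Lemmas~\ref{lem:fixed} and~\ref{lem:loo} and a union bound, with probability at least $1-\delta$ the inequality of Lemma~\ref{lem:fixed} holds at $v=\Vh$ for every $(s,a)$. We work on this event. Lemmas~\ref{lem:span} and~\ref{lem:sd} then give
\begin{equation}\label{eq:residual}
\big|\Qh(s,a)-r(s,a)-\gamma\phi_{s,a}(\Vh)\big|\le\gamma\theta\sd_\mu(\Vh)+\eta
\qquad\text{for all }(s,a)\text{ and all }\mu\in\cU(P^0_{s,a}).
\end{equation}

\paragraph{Step 2: bounding $\Vh-V^\pi$.} Take any policy $\pi$ and any $P\in\cU(P^0)$. Use \eqref{eq:residual} with $\mu=P_{s,a}$, note that $\phi_{s,a}(\Vh)\le P_{s,a}\Vh$, and average over $a\sim\pi(\cdot\mid s)$. Since $\mu\mapsto\sd_\mu(\Vh)$ is concave,
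\[
\Vh\le r_\pi+\gamma P_\pi\Vh+\gamma\theta\sd_{P_\pi}(\Vh)+\eta+\xi(\pi).
\]
Apply Lemma~\ref{lem:prop} and take the infimum over $P$. This gives $\Vh\le V^\pi+E+\frac{2\xi(\pi)}{1-\gamma}$.

\paragraph{Step 3: bounding $V^\star-\Vh$.} Now choose $P\in\cU(P^0)$ with $P_{s,a}\Vh=\phi_{s,a}(\Vh)$ for all $(s,a)$. Since $\Vh(s)\ge\Qh(s,a)$, the other side of \eqref{eq:residual} gives, for every policy $\pi$,
\[
\Vh\ge r_\pi+\gamma P_\pi\Vh-\gamma\theta\sd_{P_\pi}(\Vh)-\eta .
\]
This is the hypothesis of Lemma~\ref{lem:prop} for $v=\frac1{1-\gamma}-\Vh$ and $g=1-r_\pi$. Hence $V^\pi\le V^{\pi,P}\le\Vh+E$ for every $\pi$, so $V^\star\le\Vh+E$.

\paragraph{Step 4: summing up.} By Steps 2 and 3, every policy satisfies
\[
V^\star-V^\pi\le\frac{16\,\theta\sqrt D+2\xi(\pi)}{1-\gamma}.
\]
For $T\ge H\log N$, Lemma~\ref{lem:span} gives $2\xi(\pih)\le2H/N\le\theta^2H\le\theta\sqrt D$. Both theorems now follow from \eqref{eq:size}. So does Remark~\ref{rem:planner}, since $\frac{16}{17}+\frac1{20}<1$. \qed

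\subsection{Hard instances for the lower bounds: Theorems~\ref{thm:tvlow} and~\ref{thm:chilow}}\label{sec:hard}

Number the states and actions from $0$. State $0$ has reward $0$. Every other state has reward $1$ and moves to state $1$. From state $0$, an action moves to state $1$ with some nominal probability $x$ and otherwise stays put. Over the uncertainty set, the smallest probability of leaving state $0$ is
\[
\ell(x)=x-\sigma\quad(\text{TV},\ x\ge\sigma),
\qquad
\ell(x)=x-\sqrt{\sigma x(1-x)}\quad\big(\chi^2,\ x\ge\tfrac\sigma{1+\sigma}\big).
\]
On these ranges $\ell$ increases continuously from $0$ to $\kappa$. We specify the instances through their worst-case probabilities, which avoids separate regimes of $\sigma$. Let
\[
z_-=\frac\kappa{4H},\qquad z_+=z_-+\frac{8(1-\gamma)\varepsilon}{H},\qquad x_\pm=\ell^{-1}(z_\pm).
\]
The assumption on $\varepsilon$ ensures that $z_+\le\frac\kappa{2H}$. In the instance $\cM_i$, for $i\in\{0,1\}$, action $i$ has $x=x_+$ and all other actions have $x=x_-$. Appendix~\ref{app:lower} shows that no policy is $\varepsilon$-optimal in both instances, and that the data cannot reliably distinguish them.

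\section{Other related works}\label{sec:related}

\paragraph{Robust reinforcement learning.} \citet{clavier} study uncertainty sets defined by general $L_p$ norms, and \citet{jiao} study robust Q-learning under the TV distance. \citet{monograph} give an exposition of the non-asymptotic theory, including RMDPs.

\paragraph{Classical tools.} Formula \eqref{eq:tv} below is the known description of a TV worst case as a mixture of an extreme value and a conditional value at risk; see \citet{shapiro}. The dual formula \eqref{eq:dual} goes back to \citet{iyengar}. Span contraction for kernels with overlapping rows is standard \citep[Section~6.6]{puterman}. Inverting a monotone estimating equation, as in Lemma~\ref{lem:loo}, is a device from the theory of M-estimators \citep{huber}. Hellinger-type comparisons of variances, in the spirit of Lemma~\ref{lem:sd}, are used by \citet{wang}. Appendix~\ref{app:chi} rederives a crude form of the bound of \citet{maurer} on empirical standard deviations.

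\section{Discussions}\label{sec:disc}

The divergence enters the upper bounds only through Lemmas~\ref{lem:span}--\ref{lem:fixed}. To treat another $(s,a)$-rectangular uncertainty set, it is enough to prove analogues of these three statements. Two questions are left open here. We do not know whether the factor $N$ inside the logarithm of Theorem~\ref{thm:chi} can be removed. Also, Theorems~\ref{thm:tv} and~\ref{thm:tvlow}, like their predecessors, do not determine the dependence on $1-\sigma$ as $\sigma\to1$.

\appendix

\section{Proof of the preliminaries}\label{app:lemmas}

\paragraph{Bernstein's inequality.} In the setting of Lemma~\ref{lem:fixed}, let $f$ be a fixed function with $\spn(f)\le1$. Bernstein's inequality states that, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:bern}
|(\ph-p)f|\le\theta\sd_p(f)+\theta^2/3 .
\end{equation}

\paragraph{The TV backup.} A distribution $\mu$ is within TV distance $\sigma$ of $q$ exactly when $\sum_s\min\{\mu(s),q(s)\}\ge1-\sigma$. Equivalently, $\mu$ is the sum of a measure $0\le\nu\le q$ of mass $1-\sigma$ and an arbitrary nonnegative measure of mass $\sigma$. So in the TV case
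\begin{equation}\label{eq:tv}
\phi_q(v)=\sigma\min v+\min\{\nu v:\ 0\le\nu\le q,\ \nu\mathbf 1=1-\sigma\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:span}}

Suppose that $c\le Q-Q'\le c'$. The maxima $V,V'$ over actions then satisfy $c\le V-V'\le c'$. In the $\chi^2$ case, it follows that $\phih_{s,a}(V)-\phih_{s,a}(V')\in[\kappa c,\kappa c']$. In the TV case, \eqref{eq:tv} gives the same up to the shift $\sigma(\min V-\min V')$, which does not depend on $(s,a)$. In both cases,
\[
\spn(\Th Q-\Th Q')\le\gamma\kappa\,\spn(Q-Q').
\]
Since $\Th 0=r$, we get $\spn(\Qh)\le1+\gamma\kappa\spn(\Qh)$. Thus $\spn(\Vh)\le\spn(\Qh)\le H$. Finally, $\pih$ is greedy for $Q_T$, so
\[
\xi(\pih)\le\spn(\Qh-Q_T)\le(\gamma\kappa)^TH\le He^{-T/H}. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:sd}}

Let $d=(\sqrt p-\sqrt\mu)_+$. Entrywise, $d^2\le(p-\mu)_+$, and $d^2\le(p-\mu)^2/p$ on the support of $p$. So $\|d\|_2^2\le\sigma$ for either divergence. With $f=v-\mu v$ we have $|f|\le\spn(v)$, and therefore
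\[
\sd_p(v)\le\|\sqrt p\,f\|_2\le\|\sqrt\mu\,f\|_2+\|d\,f\|_2\le\sd_\mu(v)+\sqrt\sigma\spn(v),
\]
where the products are entrywise. \qed

\subsection{Proof of Lemma~\ref{lem:fixed} for the TV distance}

The claim is trivial for constant $v$. Otherwise, shift and scale so that $\min v=0$ and $\max v=1$. For a distribution $q$ and $x\in[0,1]$, let
\[
m_q(x)=\min\{\nu v:\ 0\le\nu\le q,\ \nu\mathbf 1=x\}.
\]
The minimum is attained by filling the states in increasing order of $v$, so $m_q$ is $1$-Lipschitz. By \eqref{eq:tv}, $\phi_q(v)=m_q(1-\sigma)$.

Choose a threshold $t$ and a function $h:\cS\to[0,1]$ with $h=1$ on $\{v>t\}$, $h=0$ on $\{v<t\}$ and $ph=\sigma$. For \emph{every} $q$, the measure $(1-h)q$ fills the states in increasing order of $v$. Hence $m_q(1-qh)=qv-q(hv)$, and
\[
|\phi_q(v)-qv+q(hv)|=|m_q(1-ph)-m_q(1-qh)|\le|(q-p)h| .
\]
Using this for $q=\ph$ and for $q=p$, we obtain
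\[
|\phi_{\ph}(v)-\phi_p(v)|\le|(\ph-p)v|+|(\ph-p)(hv)|+|(\ph-p)h| .
\]
The functions $v$, $hv$ and $h$ are fixed and take values in $[0,1]$. The last two have second moment at most $ph=\sigma$. Three applications of \eqref{eq:bern} finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:loo}}

Condition on the samples at all pairs other than $(s,a)$. For $u\in\R$, replace the function $\phih_{s,a}$ in $\Th$ by the constant $u$. The resulting operator is a $\gamma$-contraction and is no longer random. Let $Q^u$ be its fixed point and $W^u=\max_{a'}Q^u(\cdot,a')$. The fixed point equations give
\[
\|Q^u-Q^{u'}\|_\infty\le\gamma\max\big\{|u-u'|,\ \|Q^u-Q^{u'}\|_\infty\big\},
\]
so $u\mapsto W^u$ is $\gamma$-Lipschitz.

Put $\uh=\phih_{s,a}(\Vh)$. By uniqueness of the fixed point, $W^{\uh}=\Vh$. The function $u\mapsto\phih_{s,a}(W^u)-u$ is therefore strictly decreasing and vanishes at $\uh$. Consequently
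\begin{equation}\label{eq:invert}
\uh\ge u\iff\phih_{s,a}(W^u)\ge u .
\end{equation}

Consider the nonrandom set $B=\{u:\ u>\phi_{s,a}(W^u)+b(W^u)\}$. The event $\phih_{s,a}(\Vh)>\phi_{s,a}(\Vh)+b(\Vh)$ is exactly $\{\uh\in B\}$. For each $u\in B$, \eqref{eq:invert} and the hypothesis at the fixed vector $W^u$ give $\Prob(\uh\ge u)\le\delta'$. The events $\{\uh\ge u\}$ increase as $u$ decreases in $B$, so by continuity of probability $\Prob(\uh\in B)\le\delta'$. The lower deviation is symmetric. \qed

\subsection{Proof of Lemma~\ref{lem:prop}}

The matrix $G=(I-\gamma M)^{-1}$ is nonnegative, with row sums $\frac1{1-\gamma}$. Put $y=\gamma\sd_M(v)$ and $e=\theta y+\eta\ge0$. The hypothesis gives $v\le Gg+Ge$, so it suffices to bound $Ge$.

Let $w=v-\min v$. Then $0\le w\le H$, and $w-\gamma Mw\le v-\gamma Mv\le1+e$. Hence
\[
w^2-(\gamma Mw)^2\le2w\,(w-\gamma Mw)\le2H(1+e),
\]
and so
\[
y^2=\gamma^2M(w^2)-(\gamma Mw)^2\le-(I-\gamma M)(w^2)+2H(1+e).
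\]
Applying $G$ gives $G(y^2)\le2H\big(\frac1{1-\gamma}+Ge\big)$. Since $y\le\frac{y^2}{4\sqrt H}+\sqrt H$, it follows that
\[
Ge\le\frac{\theta\sqrt H}{2}\Big(\frac1{1-\gamma}+Ge\Big)+\frac{\theta\sqrt H+\eta}{1-\gamma}.
\]
The coefficient of $Ge$ on the right is at most $\frac12$. Rearranging gives $Ge\le\frac{3\theta\sqrt H+2\eta}{1-\gamma}$. \qed

\section{Proof of Lemma~\ref{lem:fixed} for the $\chi^2$ divergence}\label{app:chi}

Again assume that $\min v=0$ and $\max v=1$. Write $v_\alpha=\min\{v,\alpha\}$ and $F_q(w)=qw-\sqrt\sigma\sd_q(w)$.

\paragraph{Step 1: the dual formula.} We claim that for every distribution $q$,
\begin{equation}\label{eq:dual}
\phi_q(v)=\max_{0\le\alpha\le1}F_q(v_\alpha).
\end{equation}
The members of $\cU(q)$ have densities $L\ge0$ with $qL=1$ and $\sd_q(L)\le\sqrt\sigma$. Without the constraint $L\ge0$, the minimum of $q(Lw)$ is $F_q(w)$, by Cauchy--Schwarz. That constraint is strictly satisfied at $L=1$, so Lagrange duality gives $\phi_q(v)=\max_{w\le v}F_q(w)$.

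Given $w\le v$, choose $\alpha\le1$ with $qv_\alpha=qw$. Then $|\alpha-v_\alpha|=(\alpha-v)_+\le|\alpha-w|$. As the means agree, $\sd_q(v_\alpha)\le\sd_q(w)$, so $F_q(v_\alpha)\ge F_q(w)$. A negative $\alpha$ is worse than $\alpha=0$. This proves \eqref{eq:dual}.

Rounding $\alpha$ down to a multiple of $1/N$ lowers $qv_\alpha$ by at most $1/N$. It does not increase $\sd_q(v_\alpha)$, because truncation is $1$-Lipschitz. Since $F_q(v_0)=0$ for every $q$, we obtain
\begin{equation}\label{eq:grid}
|\phi_{\ph}(v)-\phi_p(v)|\le\frac1N+\max_{1\le k\le N}|F_{\ph}(v_{k/N})-F_p(v_{k/N})| .
\end{equation}

\paragraph{Step 2: concentration.} Fix $k$. Let $f=v_{k/N}-pv_{k/N}$, $x=\sd_p(f)$ and $y=\sd_{\ph}(f)$. Then $x\le\sd_p(v)\le\frac12$. Since $|f|\le1$, we also have $\sd_p(f^2)\le x$. By \eqref{eq:bern}, with probability at least $1-4e^{-\iota}$,
\[
\max\big\{|\ph f|,\ |\ph(f^2)-x^2|\big\}\le\theta x+\theta^2/3\le\theta .
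\]
On this event, $d=|y-x|$ satisfies
\[
\tfrac12d(x+d)\le d(x+y)=|\ph(f^2)-(\ph f)^2-x^2|\le\theta(x+2\theta),
\]
which forces $d\le2\theta$. Therefore
\[
|F_{\ph}(v_{k/N})-F_p(v_{k/N})|\le\theta\sd_p(v)+\theta^2/3+2\theta\sqrt\sigma .
\]
Take a union bound over $k$, and use $1/N\le\theta^2/2$ in \eqref{eq:grid}. \qed

\section{Proof of the lower bounds: Theorems~\ref{thm:tvlow} and~\ref{thm:chilow}}\label{app:lower}

We use the instances of Section~\ref{sec:hard}. By \eqref{eq:D}, the hypothesis of either theorem implies
\begin{equation}\label{eq:small}
N\le\frac{\kappa D}{1024(1-\gamma)^2\varepsilon^2}.
\end{equation}

\paragraph{Step 1: no policy is good in both instances.} The robust value $V^\pi$ is the unique solution of $V(s)=\sum_a\pi(a\mid s)\,[r(s,a)+\gamma\phi_{s,a}(V)]$ \citep{iyengar}. In $\cM_i$, put $z=z_-+\pi(i\mid0)(z_+-z_-)$ and try $V(s)=V(0)+d$ for all $s\ne0$, with $d>0$. The equations become
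\[
V(0)=\gamma V(0)+\gamma zd,\qquad V(0)+d=1+\gamma V(0)+\gamma\kappa d .
\]
They are solved by $d=H/(1+\gamma Hz)>0$ and
\[
V^\pi(0)=\frac1{1-\gamma}\cdot\frac{\gamma Hz}{1+\gamma Hz}.
\]
Since $Hz\le\frac12$ and $\gamma\ge\frac12$, the derivative in $z$ is at least $\frac{\gamma H}{(1-\gamma)(1+\gamma/2)^2}>\frac H{4(1-\gamma)}$. A policy with $\pi(i\mid0)\le\frac12$ therefore loses more than $\frac{H}{4(1-\gamma)}\cdot\frac{z_+-z_-}2=\varepsilon$ at state $0$ of $\cM_i$. Every policy has $\pi(i\mid0)\le\frac12$ for some $i\in\{0,1\}$.

\paragraph{Step 2: the data laws are close.} Write $x=\sin^2\omega$ with $\omega\in[0,\pi/2]$, and let $\zeta(\omega)=\ell(\sin^2\omega)$. Let $\omega_\pm$ correspond to $x_\pm$. On $[\omega_-,\omega_+]$ we have $\frac\kappa{4H}\le\zeta\le\frac\kappa2$. In the TV case,
\[
(\zeta')^2=4(\sigma+\zeta)(\kappa-\zeta)\ge2\kappa\Big(\sigma+\frac{1-\sigma}{4H}\Big).
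\]
In the $\chi^2$ case, $1-2\zeta=\cos2\omega+\sqrt\sigma\sin2\omega$ and $\zeta'=\sin2\omega-\sqrt\sigma\cos2\omega$. Their squares sum to $1+\sigma$, so
\[
(\zeta')^2=\sigma+4\zeta(1-\zeta)\ge\sigma+\frac1{2H}.
\]
In both cases $(\zeta')^2\ge\frac\kappa2\big(\sigma+\frac1H\big)=\frac{\kappa D}{2H^2}$. By the mean value theorem and \eqref{eq:small}, the difference $\tau=\omega_+-\omega_-$ satisfies
\[
\tau^2\le\frac{128(1-\gamma)^2\varepsilon^2}{\kappa D}\le\frac1{8N}.
\]

The two data laws differ in $2N$ independent Bernoulli variables, each with Hellinger affinity $\sqrt{x_+x_-}+\sqrt{(1-x_+)(1-x_-)}=\cos\tau$. Le Cam's inequality bounds the squared TV distance by one minus the squared affinity \citep[Lemma~2.3]{tsybakov}. Here that bound is
\[
1-(\cos\tau)^{4N}\le2N\sin^2\tau\le\tfrac14 .
\]
So the data laws are within TV distance $\frac12$. By Step~1, the failure probabilities of any estimator in $\cM_0$ and $\cM_1$ sum to at least $\frac12$. One of them is at least $\frac14$. \qed

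\end{document}
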